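# On Learning Random $k$-SAT Models in Cubic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

General algorithms for learning a Markov random field with $k$-wise interactions on $n$ variables from independent samples take time $n^{\Theta(k)}$. A reduction from sparse parity with noise indicates that this is unavoidable in the worst case. We prove that the barrier disappears for random $k$-SAT. For every $k\ge4$, every clause density and every positive temperature, the formula is recovered exactly in time $O(n^3)$ from $\exp(O(\log n/\log\log n))$ samples of its Gibbs measure. No decay of correlations is assumed, and the sample size is optimal up to the constant in the exponent. At zero temperature, where the samples are uniformly random solutions, we obtain the same running time from $n^{O(k^32^{-k})}$ samples, for large $k$ and densities up to $2^k/(1000k^2)$. The best previous algorithm for that case examines all $\Theta(n^k)$ clauses and uses $\tilde O(n^{\exp(-\sqrt k)})$ samples. Our main tool is a clipped least-squares regression, fitted on samples in which the unknown clause is switched off.

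## 1 Introduction

A $k$-CNF formula defines one of the simplest Markov random fields (MRFs) with higher-order interactions. A *literal* is a pair $(v,a)\in[n]\times\{\pm1\}$, and it is true at $x\in\{\pm1\}^n$ if $x_v=a$. A *clause* is a set of $k$ literals on distinct variables, and it is violated if all of them are false. The Gibbs measure of a family $\Phi$ of clauses at inverse temperature $\beta\in(0,\infty]$ is

$$\mu_\Phi(x)\propto\prod_{C\in\Phi}\psi_C(x),\qquad \psi_C(x)=1-b\,\mathbf 1\{x\text{ violates }C\},\qquad b=1-e^{-\beta}.\tag{1}$$

For $b=1$ this is the uniform distribution on the solutions of $\Phi$. The structure learning problem is to recover $\Phi$ from independent samples of $\mu_\Phi$.

Sparse pairwise models can be learned in nearly quadratic time at any temperature (Bresler, 2015). For interactions of order $k$, the known general algorithms take time about $n^k$ (Klivans and Meka, 2017; Hamilton et al., 2017). An exponent linear in $k$ is believed to be necessary, since an MRF can encode a sparse parity with noise (Bresler et al., 2014; Klivans and Meka, 2017). The obstruction applies to (1), because $2^{k-1}$ clauses on the same variables express a parity.

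This paper asks whether the barrier persists when $\Phi$ is a random formula. The natural shortcut is to look for clauses only among correlated variables. At low temperature, however, random $k$-SAT has long-range correlations (Coja-Oghlan et al., 2022). A constant fraction of all pairs can then be correlated, and the background could cancel the correlation that a clause creates. We overcome both difficulties without any description of the low-temperature phase.

### 1.1 Our Contributions

We analyze one estimator, whose running time has an exponent that does not depend on $k$.

(a) At every positive temperature and every density, it recovers a random formula exactly in time $O(n^3)$ from $\exp(O(\log n/\log\log n))$ samples. (Theorem 1)

(b) At zero temperature, for large $k$ and densities up to $2^k/(1000k^2)$, it recovers the formula exactly in time $O(n^3)$ from $n^{O(k^32^{-k})}$ solutions. (Theorem 2)

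(c) Every estimator needs $\exp(\Omega(\log n/\log\log n))$ samples. (Theorem 3)

*Remark* 1: The central step, Proposition 1, is not specific to $k$-SAT. It locates a randomly placed clause on top of any background distribution that satisfies two local conditions. The background may contain latent variables, parities and long-range order.

*Remark* 2: The results concern the dependence on $n$. The hidden constants depend on $k$, the density and the temperature, and they are very large.

### 1.2 Related Works

The closest work is that of Feng et al. (2025). They show that the elimination algorithm of Valiant (1984) learns random $k$-CNF formulas from $\tilde O(n^{\exp(-\sqrt k)})$ solutions, at densities up to $2^{(1-o_k(1))k}$. That algorithm tests every possible clause. They also explain why earlier MRF algorithms do not carry over to their setting. Theorem 2 improves both the running time and the exponent of the sample size.

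At positive temperature, the best previous guarantee that we know to hold at all densities is the time $n^{k+o(1)}$ that follows from Klivans and Meka (2017). Chandrasekaran and Klivans (2025) use random interactions to reduce the sample size, but their running time still contains the factor $n^k$. Bresler et al. (2013) reach nearly quadratic time under bounded degree, correlation decay and a lower bound on the correlations of neighbors. Bento and Montanari (2009) show that several such local methods fail once long-range correlations appear. Gaitonde et al. (2025) bypass the parity barrier by observing a trajectory of Glauber dynamics instead of independent samples.

Several ingredients of our proof are known. The clipped update is the boosting step of Trevisan et al. (2009), and the counting of nearly orthogonal functions is standard in statistical query theory (Szörényi, 2009). Chandrasekaran et al. (2025) showed, for sparse linear regression, that a random support can compensate for an arbitrary design. Our repair step combines pseudo-likelihood (Besag, 1975), a reweighting akin to interaction screening (Vuffray et al., 2016), and the decoding argument for expander codes (Sipser and Spielman, 1996). At zero temperature we isolate high-degree variables as in Coja-Oghlan and Frieze (2014) and Galanis et al. (2021), and we use local rearrangements of the kind studied by Semerjian (2008).

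### 1.3 Notations

$\Phi_u$ is the family of clauses of $\Phi$ that contain the variable $u$, and $\deg(u)=|\Phi_u|$. For a set $Y$ of variables, $\mathrm{vol}(Y)=\sum_{u\in Y}\deg(u)$. Two variables are neighbors if they share a clause. A clause *meets* $Y$ if one of its variables is in $Y$, and is *inside* $Y$ if all of them are. The vector $x^u$ is $x$ with coordinate $u$ flipped, and $\mathrm{clip}$ is the projection of $\mathbb R$ onto $[-1,1]$. We put $\Delta=\lceil2\log n/\log\log n\rceil$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Running times count arithmetic operations.

## 2 Problem Setup

A *random formula of density $\alpha$* has $m=\lfloor\alpha n\rfloor$ clauses. Each clause independently chooses a uniformly random ordered $k$-tuple of distinct variables. The signs of the literals are arbitrary, provided that they are chosen independently of the variables. Independent uniform signs give the usual random $k$-SAT model. The constants $k\ge4$, $\alpha>0$ and $b\in(0,1]$ are known to the learner.

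**Definition 1.** (*exact recovery*) An estimator $\hat\Phi$ achieves exact recovery if $\hat\Phi=\Phi$, as sets of clauses, w.h.p. over the formula and the samples.

**Definition 2.** (*admissible family*) A family $A$ of clauses containing the variable $u$ is admissible for $u$ if $|A|\le\Delta$ and its clauses together contain at least $(k-1)|A|-1$ variables other than $u$.

For any family $A$ of clauses containing $u$, and any literal $(v,a)$ with $v\ne u$, define

$$w_A=\prod_{C\in A}\psi_C,\qquad q_{u,A}(x)=\frac{w_A(x)}{w_A(x)+w_A(x^u)},\qquad h_{u,A}(v,a)=\mathbb E_{\mu_\Phi}\big[x_u\,w_A(x^u)\,\mathbf 1\{x_v=a\}\big],\tag{2}$$

with $0/0=0$. Thus $q_{u,\Phi_u}$ is the true conditional probability of $x_u$ given the other coordinates.

The estimator has constant parameters $\delta\in(0,1]$, $\Gamma\ge1$, $d\ge1$ and a threshold $\theta=\theta(n)\in(0,1]$. They are specified in the proofs of Lemmas 3 and 4. Put

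$$\varepsilon=\frac{\delta^2}{12},\qquad \kappa=\frac{\varepsilon^2}{6\Gamma^2},\qquad G=\lfloor\kappa^{-2}\rfloor+1,\qquad L=\kappa^{-3}.\tag{3}$$

Fix a partition of $[n]$ into $\lceil\log n\rceil$ *blocks*, each of size at most $\lceil n/\log n\rceil$. Let $T_0$ be a sufficiently large constant multiple of $\log n$. The three steps below use independent sample sets, of sizes $\lceil2GT_0/\delta\rceil$, $T_0$ and $O(\theta^{-2}\log^2n)$ respectively.

**Step 1 (regression).** Do the following for each literal $(u,s)$ and each block $U$. Divide the first $GT_0$ samples with $x_u=s$ into $G$ batches of size $T_0$. If there are too few such samples, skip $(u,s)$. Start with the predictor $f_j\equiv0$ for every $j\in U$ and with all indices active. Write $\rho_j(x)=x_j-f_j(x)$ for the current residual. For each batch in turn:

1. Compute the batch mean $\hat c_{ij}$ of $\rho_i\rho_j$ for all distinct active $i,j$.
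2. Greedily choose a maximal set $R$ of active indices with $|\hat c_{ij}|\le2\kappa$ for all distinct $i,j\in R$, and make these indices inactive.
3. For each $j$ that is still active, choose $i\in R$ with $|\hat c_{ij}|>2\kappa$, and replace $f_j$ by $\mathrm{clip}\big(f_j+\kappa\,\mathrm{sign}(\hat c_{ij})\rho_i\big)$.

**Step 2 (screening).** For each $(u,s)$ and $U$, compute the empirical mean $\hat S_j$ of $\mathbf 1\{x_u=-s\}\rho_j(x)$ for all $j\in U$. If at most $L$ of these indices satisfy $|\hat S_j|\ge\delta/2$, add them to a list $\Lambda(u)$. Hence $|\Lambda(u)|=O(\log n)$.

**Step 3 (repair).** The *score* of $A$ at $u$ is the product of $q_{u,A}(x)$ over the samples. Each variable $u$ holds the highest-scoring admissible family $A_u$ proposed to it so far. Initially, all families of at most $d$ clauses that contain $u$ and are inside $\Lambda(u)\cup\{u\}$ are proposed.

Then run $\lceil10\log n\rceil$ rounds. At the start of a round, the *pool* of $u$ is the set of clauses in $\bigcup_wA_w$ that contain $u$. If the pool has at most $11k\Delta$ clauses, do the following for every subset $A$ of it:

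1. Propose $A$ to $u$.
2. Find the literals $(v,a)$, $v\ne u$, whose empirical value of $h_{u,A}(v,a)$ has magnitude below $\theta/2$. If there are exactly $k-1$ of them, on distinct variables, complete them to a clause $C$ with each of $(u,+1)$ and $(u,-1)$, and propose both families $A\cup\{C\}$.

The output is $\hat\Phi=\bigcup_uA_u$.

## 3 Main Results

### 3.1 Preliminary Results

The regression in Step 1 is misspecified, and $f_j$ need not approximate a conditional expectation. We use only the following properties of its residuals.

**Lemma 1.** Run Step 1 on a block $U$ with independent samples from any distribution $P$.

(a) Each $f_j$ takes values in $[-1,1]$ and does not depend on $x_j$. In particular $x_j\rho_j(x)\ge0$ for every $x$.

(b) With probability at least $1-n^{-2}$, the following holds simultaneously for all functions $g$ with $|g|\le\Gamma$: at most $L$ indices $j\in U$ satisfy $|\mathbb E_P[g\rho_j]|\ge\varepsilon$.

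*Proof.* See Appendix A.

Now consider a background distribution $\mu'$ on $\{\pm1\}^n$, a clause $C$ with variable set $W$, and a literal $(u,s)\in C$.

**Condition 1** (C1): *switching condition*. There are a set $N\ni u$ of at most $d$ variables and an event $\mathcal E$ with $\mu'(\mathcal E)\le\varepsilon$ such that, for all $z$,

$$\mu'\big(x_u=-s,\ x_{N^c}=z,\ \mathcal E^c\big)\le\Gamma\,\mu'\big(x_u=s,\ x_{N^c}=z\big).\tag{4}$$

**Condition 2** (C2): *overlap condition*. We have $b\,\lambda(W)\ge\delta$, where

$$\lambda(W)=\sum_{x_{W^c}}\min_{x_W}\mu'(x_W,x_{W^c}).\tag{5}$$

Both conditions hold, with suitable constants, whenever the single-site conditional probabilities of $\mu'$ are bounded away from zero.

**Proposition 1.** (one random literal) Fix a distribution $\mu'$, a sign $t$, and $k-1$ literals on distinct variables, one of which is $(u,s)$. Suppose that (C1) holds. Choose $v$ uniformly among the other $n-k+1$ variables, and let $C$ consist of the fixed literals and $(v,t)$. Run Steps 1 and 2 on samples from $\mu\propto\mu'\psi_C$. Then

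$$\mathbb P\big(\text{(C2) holds and }v\notin\Lambda(u)\big)=O(1/\log n),$$

where the constant depends only on $k,\delta,\Gamma,d$.

*Proof.* See Appendix B.

### 3.2 Positive Temperature

**Theorem 1.** (all densities and temperatures) Let $k\ge4$, $\alpha>0$ and $0<\beta<\infty$. With suitable parameters, the estimator of Section 2 achieves exact recovery in time $O(n^3)$ from

$$T=\exp\big(O(\log n/\log\log n)\big)$$

samples.

*Remark* 3: There is no condition relating $\alpha$ and $\beta$. The theorem covers the phases with broken replica symmetry, and also densities at which the formula is unsatisfiable.

### 3.3 Zero Temperature

**Theorem 2.** (uniform solutions) There are absolute constants $k_0$ and $c_0$ with the following property. Let $k\ge k_0$, $0<\alpha\le2^k/(1000k^2)$ and $\beta=\infty$. Then $\Phi$ is satisfiable w.h.p., and with suitable parameters the estimator of Section 2 achieves exact recovery in time $O(n^3)$ from

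$$T=O\big(n^{c_0k^32^{-k}}\big)$$

uniformly random solutions.

*Remark* 4: For uniform signs, the satisfiability threshold is $2^k\log2-O(k)$ (Achlioptas and Peres, 2004). The density in Theorem 2 is within a factor $O(k^2)$ of it. We do not treat the remaining densities at zero temperature.

### 3.4 Necessary Number of Samples

**Theorem 3.** (lower bound) In the setting of Theorem 1 or Theorem 2, let the signs be independent and uniform. Any estimator that uses $T\le\exp\big(b\,2^{-k-1}\log n/\log\log n\big)$ samples outputs $\Phi$ with probability $o(1)$.

*Proof.* See Appendix G.

## 4 Proof of the Main Results

This section reduces Theorems 1 and 2 to three lemmas and a proposition. Their proofs are in Appendices C to F.

### 4.1 Sketch of the proof

Suppose that a clause $C$ contains the literal $(u,s)$ and another variable $v$. On samples with $x_u=s$, the clause is satisfied and has no effect. The residuals fitted on these samples are therefore independent of which variable $v$ is.

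On samples with $x_u=-s$, the mean of $\rho_v$ is the sum of a background term and a term created by $C$. By Lemma 1(b), the background term is large for only a few indices, and a random $v$ avoids them. By Lemma 1(a), the second term integrates a function of constant sign, so it cannot cancel internally. This is Proposition 1, and it gives the right family $A_u$ to most variables. Step 3 then corrects a tenth of the remaining variables in every round.

**Some key results.** We first record the structure of the random formula. Put

$$\eta=\big(2e^{k+1}k\max\{\alpha,1\}\big)^{-8/k}.$$

For $\alpha\le2^k$, this is bounded below by a positive absolute constant.

**Lemma 2.** The following hold.

(a) W.h.p. $\Phi_u$ is admissible for every $u$. In particular, no two clauses share three variables.

(b) W.h.p. every set $B$ of at most $\eta n$ variables has at most $1.6|B|/k$ clauses inside it.

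(c) For fixed $D$, $\frac1n\mathrm{vol}\{u:\deg(u)>D\}$ converges in probability to $\mathbb E[\xi\mathbf 1\{\xi>D\}]$, where $\xi\sim\mathrm{Poisson}(k\alpha)$. For fixed $r$, w.h.p. only $o(n)$ variables have a cycle in their neighborhood of radius $r$.

*Proof.* See Appendix C.

Call a variable $u$ *regular* if $\deg(u)\le d$ and, for every $C\in\Phi_u$, conditions (C1) and (C2) hold for $\mu'=\mu_{\Phi\setminus\{C\}}$ and the literal of $u$ in $C$. Step 3 needs two further conditions, which must hold at all variables.

**Condition 3** (C3): *separation condition*. For every $u$ and every admissible $A\ne\Phi_u$,

$$\mathbb E_{\mu_\Phi}\sqrt{q_{u,A}/q_{u,\Phi_u}}\le1-\theta.$$

**Condition 4** (C4): *completion condition*. For every $u$, every $C\in\Phi_u$, and every literal $(v,a)\notin C$ with $v\ne u$,

$$|h_{u,\Phi_u\setminus\{C\}}(v,a)|\ge\theta.$$

**Proposition 2.** Suppose that w.h.p. $\mu_\Phi$ is defined, at most $\eta n/2$ variables are not regular, and (C3) and (C4) hold. Then the estimator achieves exact recovery from $O(\theta^{-2}\log^2n)$ samples in time $O(n^3)+\theta^{-2}n^{2+o(1)}$.

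*Proof.* See Appendix D.

**Lemma 3.** In the setting of Theorem 1, the hypotheses of Proposition 2 hold with constant $\delta,\Gamma,d$ and $\theta=e^{-O(\Delta)}$.

*Proof.* See Appendix E.

**Lemma 4.** In the setting of Theorem 2, the hypotheses of Proposition 2 hold with constant $\delta,\Gamma,d$ and $\theta=n^{-c_1k^32^{-k}}$, where $c_1$ is an absolute constant.

*Proof.* See Appendix F.

### 4.2 Proof of Theorems 1 and 2

Apply Proposition 2 with Lemma 3 or Lemma 4, respectively. The stated sample sizes follow from the values of $\theta$. In both cases $\theta^{-2}\le n^{1/2}$ for large $n$, provided that $k_0$ is large enough. The running time is therefore $O(n^3)$. ∎

## 5 Conclusion

Random $k$-SAT models can be learned from independent samples in cubic time. This holds at all positive temperatures and densities, and at zero temperature within a factor $O(k^2)$ of the satisfiability threshold.

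Three questions remain. First, Step 1 fits a separate regression for each literal, and sharing this work might give nearly quadratic time. Second, our verification of (C1) at zero temperature uses local rearrangements, so solutions with frozen variables need a different argument. Third, we rely on the fact that one true literal switches a clause off. It would be interesting to characterize the interactions that can be learned on a random hypergraph with an exponent independent of their order.

## A Proof of Lemma 1

(a) The range of $f_j$ is enforced by clipping. By induction over the batches, $f_j$ depends only on coordinates that became inactive while $j$ remained active. So it does not depend on $x_j$. Finally, $x_j\rho_j=1-x_jf_j\ge0$.

(b) Inner products and norms are those of $L^2(P)$. Each batch is independent of the residuals evaluated on it, and $|\rho_i\rho_j|\le4$. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-2}$ every $\hat c_{ij}$ is within $\kappa$ of $\langle\rho_i,\rho_j\rangle$. Assume this.

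Initially $\|\rho_j\|=1$. In an update, the sign $\sigma=\mathrm{sign}(\hat c_{ij})$ satisfies $\sigma\langle\rho_i,\rho_j\rangle\ge\kappa$. Clipping does not increase the distance to $x_j\in\{\pm1\}$. Inductively all residuals have norm at most one, so

$$\|\rho_j^{\rm new}\|^2\le\|\rho_j-\kappa\sigma\rho_i\|^2\le\|\rho_j\|^2-2\kappa^2+\kappa^2=\|\rho_j\|^2-\kappa^2.$$

No index can therefore be updated $G$ times, and the sets $R$ partition $U$ into at most $G$ classes. Within a class, $|\langle\rho_i,\rho_j\rangle|\le3\kappa$ for $i\ne j$.

Suppose that $r$ indices of one class satisfy $|\langle g,\rho_j\rangle|\ge\varepsilon$. Sum their residuals with the corresponding signs and apply the Cauchy–Schwarz inequality:

$$r^2\varepsilon^2\le\Gamma^2(r+3\kappa r^2)=\Gamma^2r+r^2\varepsilon^2/2.$$

Thus $r\le2\Gamma^2/\varepsilon^2=1/(3\kappa)$. The total over all classes is at most $G/(3\kappa)\le L$. ∎

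## B Proof of Proposition 1

We may assume $\mu'(x_u=s)>0$, since otherwise (C2) fails for every $v$. Put $P=\mu'(\cdot\mid x_u=s)$ and $Z=\mathbb E_{\mu'}\psi_C$. Since $\psi_C=1$ on $\{x_u=s\}$,

$$\mu(\cdot\mid x_u=s)=P\quad\text{for every }v,\qquad \lambda(W)\le\mu'(x_u=s)\le Z\le1.\tag{6}$$

**The residuals are independent of $v$.** Extend the first sample set to an infinite independent sequence, and define the residuals for $(u,s)$ from its first $GT_0$ members with $x_u=s$. By (6), their joint law does not depend on $v$. If (C2) holds, then $\mu(x_u=s)\ge\delta$. By a Chernoff bound, these are then the residuals computed by the estimator, except with probability $1/n$.

The conclusion of Lemma 1(b) holds in every block, except with probability $O(1/n)$. Condition on residuals with this property. The variable $v$ is still uniform.

**The background term.** Fix $N$ and $\mathcal E$ as in (C1). They do not depend on $v$. Call a block *clear* if it is disjoint from $N$. For a function $\chi:\{\pm1\}^n\to[0,1]$, define

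$$I_j(\chi)=\mathbb E_{\mu'}\big[\mathbf 1\{x_u=-s\}\,\chi\,\rho_j\big].$$

We claim that, for every such $\chi$ and every clear block $U$,

$$\#\{j\in U:|I_j(\chi)|>3\varepsilon\}\le L.\tag{7}$$

To see this, put

$$g(z)=\frac{\mathbb E_{\mu'}\big[\chi\,\mathbf 1\{x_u=-s,\ x_U=z,\ \mathcal E^c\}\big]}{P(x_U=z)}.$$

Summing (4) over the coordinates outside $N\cup U$ shows that the numerator is at most $\Gamma$ times the denominator. So $0\le g\le\Gamma$, with $0/0=0$. The residual $\rho_j$ depends only on $x_U$ and is bounded by $2$. Hence $|I_j(\chi)-\mathbb E_P[g\rho_j]|\le2\varepsilon$, and Lemma 1(b) gives (7).

Let $F$ be the event that the $k-2$ fixed literals other than $(u,s)$ are false, and let $\chi_0=1-\frac b2\mathbf 1_F$. This function does not depend on $v$. At most $d$ blocks are not clear. So by (7), except with probability

$$\frac{d\lceil n/\log n\rceil+L\lceil\log n\rceil}{n-k+1}=O(1/\log n),$$

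the variable $v$ lies in a clear block $U$ and satisfies $|I_v(\chi_0)|\le3\varepsilon$. Fix such a $v$ for which (C2) holds.

**The term created by the clause.** The expectation of $\hat S_j$ is $S_j=I_j(\psi_C)/Z$. On $\{x_u=-s\}$ we have $\psi_C=\chi_0+\frac{bt}2\mathbf 1_Fx_v$. Therefore

$$ZS_v=I_v(\chi_0)+\frac{bt}2\,\mathbb E_{\mu'}\big[\mathbf 1\{x_u=-s\}\mathbf 1_F\,(1-x_vf_v)\big].\tag{8}$$

The last integrand is nonnegative, so its expectation does not increase if $\mu'(x)$ is replaced by $\min_{x_W}\mu'(x_W,x_{W^c})$. The indicators fix all coordinates of $W$ except $v$. Since $f_v$ does not depend on $x_v$, we have $\sum_{x_v=\pm1}(1-x_vf_v)=2$. The expectation in (8) is thus at least $2\lambda(W)$. By (C2), (3) and $Z\le1$,

$$|S_v|\ge\delta-3\varepsilon\ge3\delta/4.$$

**The size of the list.** By (6) and (C2), $Z\ge\delta$. Applying (7) with $\chi=\psi_C$ shows that all but $L$ indices $j\in U$ satisfy $|S_j|\le3\varepsilon/\delta=\delta/4$.

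The second sample set is independent of the first. By Hoeffding's inequality, $|\hat S_j-S_j|<\delta/4$ for all $j\in U$, except with probability $1/n$. In that case at most $L$ indices of $U$ pass the threshold $\delta/2$, and $v$ is one of them. Hence $v\in\Lambda(u)$. ∎

## C Proof of Lemma 2

(a) We have $\mathbb P(\deg(u)\ge\Delta)\le(ek\alpha/\Delta)^\Delta=n^{-2+o(1)}$, so w.h.p. all degrees are at most $\Delta$. If the second requirement of Definition 2 fails at $u$, then some $r\le4$ clauses of $\Phi_u$ cover at most $(k-1)r-1$ variables, including $u$. The expected number of such families in $\Phi$ is $O(m^rn^{(k-1)r-1}n^{-kr})=O(1/n)$. Two clauses that share three variables would violate admissibility at each of them.

(b) Let $|B|=t$ and $r=\lfloor1.6t/k\rfloor+1$, so that $t\le5kr/8$. The expected number of such sets with at least $r$ clauses inside them is at most

$$\binom nt\binom mr\Big(\frac tn\Big)^{kr}\le\Big(\frac{en}t\Big)^{5kr/8}\Big(\frac{ek\alpha n}t\Big)^r\Big(\frac tn\Big)^{kr}\le\Big[e^{k+1}k\alpha\Big(\frac tn\Big)^{k/8}\Big]^r.$$

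The last step uses $3k/8-1\ge k/8$. For $t\le\eta n$ the bracket is at most $1/2$, and for fixed $t$ it tends to zero. Since $r\ge t/k$, the sum over $t\le\eta n$ tends to zero by dominated convergence.

(c) These are the standard Poisson limit of the empirical degree distribution, together with $\sum_u\deg(u)=km$, and the local tree structure of sparse random hypergraphs. ∎

## D Proof of Proposition 2

**Screening.** Fix the index of a clause $C$ and an ordered pair of positions in it, occupied by variables $u$ and $v$. Condition on the whole formula except the identity of $v$. Proposition 1 applies with $\mu'=\mu_{\Phi\setminus\{C\}}$. It shows that the event that (C1) and (C2) hold and $v\notin\Lambda(u)$ has probability $O(1/\log n)$.

There are $O(n)$ choices of index and positions. By Markov's inequality, w.h.p. only $o(n)$ regular variables $u$ have a neighbor outside $\Lambda(u)$. We assume this from now on, together with the hypotheses of the proposition and Lemma 2(a,b).

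**Scores.** Let $T'$ be the size of the third sample set, and let $A\ne\Phi_u$ be admissible. Apply Markov's inequality to the square root of the ratio of the two scores. By (C3), $A$ scores at least as well as $\Phi_u$ with probability at most $(1-\theta)^{T'}$. There are $e^{O(\Delta\log n)}$ pairs $(u,A)$. Hence w.h.p., for every $u$, the family $\Phi_u$ is the unique admissible maximizer of the score. Once it is proposed to $u$, it is kept forever.

**Completion.** Let $C\in\Phi_u$ contain the literal $(u,s)$. Put $A=\Phi_u\setminus\{C\}$, and let $F_C$ be the event that the other $k-1$ literals of $C$ are false. Write $\mu_\Phi(x)=\nu(x)w_A(x)\psi_C(x)$, where $\nu$ does not depend on $x_u$. The product $\nu(x)w_A(x)w_A(x^u)$ does not depend on $x_u$ either, and $\sum_{x_u=\pm1}x_u\psi_C(x)=sb\,\mathbf 1_{F_C}$. It follows that

$$h_{u,A}(v,a)=sb\;\mathbb E_{\mu_\Phi}\big[w_A(x^u)\,\mathbf 1\{x_u=s,\ F_C,\ x_v=a\}\big].\tag{9}$$

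This vanishes if $(v,a)\in C$. Otherwise its magnitude is at least $\theta$, by (C4). There are $O(n^2)$ such quantities, each the mean of a function bounded by one. By Hoeffding's inequality, w.h.p. all of them are estimated with error below $\theta/2$.

Consequently, $\Phi_u$ is proposed in any round in which the pool of $u$ has at most $11k\Delta$ clauses and misses at most one clause of $\Phi_u$.

**Progress.** Let $B=\{u:A_u\ne\Phi_u\}$. After the initial proposals, $|B|\le\eta n/2+o(n)\le\eta n$. The set $B$ never grows. Consider one round.

A true clause that is not inside $B$ is held by one of its variables, so it belongs to the pools of all its variables. By Lemma 2(b), the clauses inside $B$ have at most $1.6|B|$ incidences with variables. So at most $0.8|B|$ variables miss two or more true clauses.

False clauses are held only by variables of $B$. There are at most $\Delta|B|$ of them, with at most $k\Delta|B|$ incidences. So at most $0.1|B|$ pools contain more than $10k\Delta$ false clauses. Every other pool has at most $10k\Delta+\Delta\le11k\Delta$ clauses.

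At least $0.1|B|$ variables therefore leave $B$ in each round. Since $0.9^{10\log n}n<1$, the set $B$ is empty at the end, and $\hat\Phi=\Phi$.

**Running time.** The residuals of a block $U$ can be evaluated on a sample in time $O(G|U|)$ by replaying the updates. For one literal and one block, Steps 1 and 2 thus cost $O((n/\log n)^2\log n)$. There are $O(n\log n)$ such pairs, for a total of $O(n^3)$.

In Step 3, each variable receives $(\log n)^{O(1)}$ initial proposals. In each round it examines at most $2^{11k\Delta}=n^{o(1)}$ subsets, at cost $O(nT')$ each. The total is $\theta^{-2}n^{2+o(1)}$. ∎

## E Proof of Lemma 3

Changing the coordinates in a set $W$ affects at most $\mathrm{vol}(W)$ factors in (1). For $\Phi$ and each of its subformulas, we therefore have

$$\mu(x_W\mid x_{W^c})\ge2^{-|W|}e^{-\beta\,\mathrm{vol}(W)}.\tag{10}$$

**Regular variables.** By Lemma 2(c), there is a constant $d$ such that w.h.p. $k\,\mathrm{vol}\{u:\deg(u)>d\}\le\eta n/2$. For all but $\eta n/2$ variables $u$, the degrees of $u$ and of all its neighbors are then at most $d$. For such $u$, condition (C1) holds with $N=\{u\}$, $\mathcal E=\emptyset$ and $\Gamma=e^{\beta d}$. By (10), condition (C2) holds with $\delta=b\,2^{-k}e^{-\beta kd}$.

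For the rest of the proof, assume Lemma 2(a).

**Condition (C4).** If $(v,a)\notin C$, the event in (9) prescribes consistent values for at most $k+1$ coordinates. Also $w_A\ge e^{-\beta\Delta}$. By (10),

$$|h_{u,A}(v,a)|\ge b\,2^{-k-1}e^{-\beta(k+2)\Delta}.$$

**Condition (C3).** Under $q_{u,A}$, the log-odds of $x_u=+1$ equal $\beta g_A$, where

$$g_A=\sum_{C\in A}s_C\mathbf 1_{F_C}.$$

Here $s_C$ is the sign of $u$ in $C$, and $F_C$ is as in Appendix D. The function $g_A$ is an integer-valued multilinear polynomial of degree at most $k-1$, bounded by $\Delta$.

We claim that $g_A$ determines an admissible $A$. The clauses of $A$ have distinct variable sets, which can be read off from the monomials of degree $k-1$. Each clause $C\in A$ has at least $k-2\ge2$ variables other than $u$ that occur in no other clause of $A$. The discrete derivative of $g_A$ in such a variable $y$ is a nonzero multiple of the indicator that all literals of $C$ other than those of $u$ and $y$ are false. Two choices of $y$ reveal all signs except $s_C$, and the top coefficient then reveals $s_C$. This proves the claim.

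For admissible $A\ne\Phi_u$, the polynomial $g_A-g_{\Phi_u}$ is therefore nonzero. Let $W$ be the variable set of one of its monomials of largest degree. That monomial survives every assignment to $W^c$, so some assignment to $W$ makes the polynomial nonzero. By (10), $g_A\ne g_{\Phi_u}$ with probability $e^{-O(\Delta)}$. On this event the two log-odds differ by at least $\beta$ and lie in $[-\beta\Delta,\beta\Delta]$. Hence $|q_{u,A}-q_{u,\Phi_u}|\ge e^{-O(\Delta)}$.

For every $b\in(0,1]$, the values of $q_{u,A}$ at $x_u=\pm1$ sum to at most one, and almost surely those of $q_{u,\Phi_u}$ sum to one. Thus

$$1-\mathbb E\sqrt{q_{u,A}/q_{u,\Phi_u}}\ \ge\ \frac12\,\mathbb E\sum_{x_u=\pm1}\Big(\sqrt{q_{u,A}}-\sqrt{q_{u,\Phi_u}}\Big)^2.\tag{11}$$

The right-hand side is at least $e^{-O(\Delta)}$, which proves (C3). ∎

## F Proof of Lemma 4

Let $b=1$, let $k$ be large, and put

$$D=\frac{2^k}{100k},\qquad y=2^{4-k},\qquad H=\{u:\deg(u)>D\}.$$

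Then $2k\alpha\le D/5$ and $ykD=0.16$. Assume the conclusions of Lemma 2. In particular, at most one clause is inside any set of at most $k+1$ variables.

### F.1 Small subformulas

W.h.p. the following hold for all $1\le r\le\log^2n$.

**(P1)** Any $r$ clauses cover at least $(k-2)r$ variables.

**(P2)** If $Y$ is a subset of the variables of a connected family of $r$ clauses, then $\mathrm{vol}(Y)\le D|Y|/5+3kr+2\log n$.

If (P1) fails, at least $2r$ of the $kr$ positions repeat an earlier variable. The probability of this is at most $\sum_rm^r2^{kr}(2kr/n)^{2r}=o(1)$.

For (P2), counting spanning trees bounds the expected number of connected families of size $r$ by

$$\binom mr r^{r-2}(k^2/n)^{r-1}\le n(ek^2\alpha)^r.$$

Each family has at most $2^{kr}$ subsets $Y$ and contributes at most $kr$ to $\mathrm{vol}(Y)$. Given the family, let $X$ be the contribution of the other clauses. Comparison with sampling with replacement gives $\mathbb Ee^X\le e^{(e-1)k\alpha|Y|}\le e^{D|Y|/5}$. Thus $X>D|Y|/5+2kr+2\log n$ has probability at most $e^{-2kr}n^{-2}$. Since $ek^2\alpha2^ke^{-2k}\le1/2$, the union bound is $O(1/n)$.

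### F.2 Isolating the high-degree variables

Fix a set $W$ of at most $k+1$ variables, and call the members of $H\cup W$ *seeds*. Start with $V_W=H\cup W$. While some unselected clause has at least four variables in $V_W$, *select* it and add its variables to $V_W$.

At any time, consider a connected component of the selected clauses, with $r\le\log^2n$ clauses covering $\ell$ seeds. When it is selected, each clause covers at most $k-4$ new variables that are not seeds. So the component covers at most $\ell+(k-4)r$ variables, and (P1) gives

$$\ell\ge2r.\tag{12}$$

Apply (P2) to the variables of $H$ in the component. There are at least $2r-k-1$ of them, so

$$\tfrac45D(2r-k-1)\le3kr+2\log n.$$

Since $3k\le0.6D$, this yields $r\le r_0:=2\log n/D+k+1$. One selection merges at most $k$ components, and $kr_0+1\le\log^2n$ for large $n$. By induction, every component has at most $r_0$ clauses throughout the process.

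At the end, *truncate* each unselected clause by deleting its literals on $V_W$. A truncated clause has at least $k-3$ literals, all on variables of degree at most $D$. Under the uniform measure it is violated with probability at most $2^{3-k}\le y(1-y)^{kD}$, and it shares variables with at most $kD$ others.

This is the hypothesis of the local lemma. We use two of its conclusions (Erdős and Lovász, 1975; Haeupler et al., 2011). Condition the uniform measure on satisfying any subfamily of the truncated clauses, an event of positive probability. Then:

**(L1)** Any other truncated clause is violated with probability at most $y$.

**(L2)** An event determined by $t$ variables outside $V_W$ has probability at most $(1-y)^{-Dt}$ times its probability under the uniform measure.

By (P1) and Hall's theorem, the clauses of each component can be matched to distinct variables, so they can be satisfied. The truncated clauses can be satisfied by the remaining variables. Hence $\Phi$ is satisfiable.

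### F.3 Conditions (C3) and (C4)

Let $\mathrm{Free}(W)$ be the event that every clause that meets $W$, but is not inside $W$, has a true literal outside $W$. We claim that, for all $|W|\le k+1$ and large $n$,

$$\mu_\Phi(\mathrm{Free}(W))\ge n^{-O(k^32^{-k})},\tag{13}$$

with an absolute constant in the exponent.

Let $K$ be the union of $W$ and the variable sets of the components that meet $W$. The bound $r_0$, property (P2) and the degree bound $\Delta$ give, for large $n$,

$$|K|\le(k+1)kr_0=O(k^32^{-k}\log n),\qquad \mathrm{vol}(K)=O(k^2\log n).$$

Consider the selected clauses that are inside $K$ but not inside $W$. There are at most $\log^2n$ of them, and each has a variable outside $W$. By (P1), any $r\ge2$ of them cover at least $(k-2)r-(k+1)\ge r$ variables outside $W$. By Hall's theorem, there is an assignment $\tau$ to $K$ that satisfies each of them by a literal outside $W$. Choose $\tau$ on $W$ so as to satisfy the clause inside $W$, if there is one.

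Condition on any feasible values of the variables in $V_W\setminus K$. Let $N_0$ be the number of assignments to $V_W^c$ that then satisfy all unselected clauses not meeting $K$. There are at most $2^{|K|}N_0$ solutions with the given values.

By repeated use of (L1), at least $(1-y)^{\mathrm{vol}(K)}N_0$ of these $N_0$ assignments also satisfy the truncations of all unselected clauses that meet $K$. Together with $\tau$, each of them gives a solution in $\mathrm{Free}(W)$. So the conditional probability of $\mathrm{Free}(W)$ is at least $2^{-|K|}(1-y)^{\mathrm{vol}(K)}$, which proves (13).

Given any feasible $x_{W^c}$ in $\mathrm{Free}(W)$, the vector $x_W$ is uniform over the assignments that satisfy the at most one clause inside $W$. Each such assignment therefore occurs together with $\mathrm{Free}(W)$ with probability at least some $\pi=n^{-O(k^32^{-k})}$.

For (C4), let $W$ consist of $v$ and the variables of $C$. No clause of $A=\Phi_u\setminus\{C\}$ is inside $W$, so $w_A(x^u)=1$ on $\mathrm{Free}(W)$. The assignment prescribed in (9) satisfies $C$. Hence $|h_{u,A}(v,a)|\ge\pi$.

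For (C3), there are two cases.

- If $A$ contains a clause $C'\notin\Phi$, let $W$ be its variable set. The assignment violating $C'$ satisfies any clause of $\Phi$ inside $W$, so it has probability at least $\pi$. On that event $q_{u,A}=0<q_{u,\Phi_u}$.
- Otherwise $A\subset\Phi_u$ misses some $C\in\Phi_u$. Let $W$ be the variable set of $C$. With probability at least $\pi$, $\mathrm{Free}(W)$ holds and the literal of $u$ is the only true literal of $C$. On that event $q_{u,A}=1/2$ and $q_{u,\Phi_u}=1$.

Both functions take values in $\{0,\frac12,1\}$. The right-hand side of (11) is thus at least $\frac\pi2(1-2^{-1/2})^2\ge\pi/24$. Conditions (C3) and (C4) hold for every $\theta\le\pi/24$.

### F.4 Regular variables

Let $V_0$ be the set $V_W$ for $W=\emptyset$. By (12), $|V_0|\le k|H|$, so $\mathrm{vol}(V_0)\le(k+1)\mathrm{vol}(H)$. Since $k\alpha\le D/10$, Lemma 2(c) and the Poisson tail bound give $\mathrm{vol}(H)\le e^{-D/2}n$ w.h.p.

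A variable outside $V_0$ has at most $kD\le2^k$ neighbors. The number of variables within distance $k+1$ of $V_0$ is therefore at most

$$k\,\mathrm{vol}(V_0)\,2^{k(k+1)}\le k(k+1)2^{k(k+1)}e^{-D/2}n\le\eta n/4$$

for large $k$. By Lemma 2(c), all but $\eta n/2$ variables $u$ have the following property: the clauses meeting the ball of radius $k$ around $u$ form a hypertree disjoint from $V_0$. We show that every such $u$ is regular, with

$$d=2^{k(k+1)},\qquad\Gamma=2^d,\qquad\delta=2^{-k-1}.$$

Clearly $\deg(u)\le d$. Fix $C\in\Phi_u$, with variable set $W$ and literal $(u,s)$, and let $\mu'=\mu_{\Phi\setminus\{C\}}$. Condition on $x_{V_0}$ and apply (L2). Since $(1-y)^{-kD}\le1.2$, any prescribed values of $j(k-1)$ distinct variables outside $V_0$ have $\mu'$-probability at most

$$\big(2.4\cdot2^{-k}\big)^j.\tag{14}$$

**Condition (C2).** At most $kD$ clauses of $\Phi\setminus\{C\}$ meet $W$, each in exactly one variable. By (14), $\mu'(\mathrm{Free}(W))\ge1-2.4\,kD\,2^{-k}\ge1/2$. On $\mathrm{Free}(W)$, all $2^k$ assignments to $W$ are equally likely under $\mu'$. Hence $\lambda(W)\ge2^{-k-1}=\delta$.

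**Condition (C1).** Remove $C$, root the remaining hypertree at $u$, and designate one child variable in each clause. Let $N$ be the set of variables at depth at most $k$, so that $|N|\le d$.

Given a solution $x$ of $\Phi\setminus\{C\}$, mark $u$. Recursively, if a marked variable carries the only true literal of one of its child clauses, mark the designated child of that clause. Let $\mathcal E$ be the event that a variable at depth $k$ is marked.

The event $\mathcal E$ requires a path of $k$ clauses, through designated children, in which all child literals are false. There are at most $D^k$ such paths. By (14),

$$\mu'(\mathcal E)\le\big(2.4\,D\,2^{-k}\big)^k\le k^{-k}\le\varepsilon.$$

Outside $\mathcal E$, flip all marked variables. The result is again a solution. Indeed, a clause with a marked child had that child's literal false, and it is now true. In a clause whose only marked variable is its parent, the parent did not carry the only true literal, so some child literal was true and remains true. No other clause is affected.

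This map flips $x_u$ and changes no coordinate outside $N$, so it is at most $2^{|N|}$-to-one. Since $\mu'$ is uniform on solutions, (4) holds with $\Gamma=2^d$. ∎

## G Proof of Theorem 3

Let $t=\lfloor\log n/(2\log\log n)\rfloor$. A *star* with center $u$ is a connected component of $\Phi$ that consists of $t$ clauses, all containing the literal $(u,+1)$ and otherwise having disjoint variable sets. Since $t^2=o(n)$, a given variable is the center of a star with probability

$$(1+o(1))\,\frac{(k\alpha/2)^t}{t!}\,e^{-k\alpha(1+(k-1)t)}=n^{-1/2+o(1)}.$$

Stars with different centers are disjoint. The same count shows that two given variables are both centers with probability $1+o(1)$ times the square of this value. By Chebyshev's inequality, w.h.p. a star exists.

The center $u$ of a star satisfies $\mu_\Phi(x_u=-1)\le(1-b\,2^{1-k})^t$. For the stated $T$, w.h.p. all samples therefore have $x_u=+1$ at the center of the first star.

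Fix the samples, and consider any formula that has a star whose center equals $+1$ in all of them. Change the signs of the $(k-1)t$ other literals of that star arbitrarily. The prior probability of the formula is unchanged. The partition function is unchanged, because each of those variables occurs only once. The weight of every sample is unchanged, because the center satisfies all clauses of the star.

Such a formula thus has posterior probability at most $2^{-(k-1)t}$. Any estimator outputs $\Phi$ with probability at most $2^{-(k-1)t}+o(1)=o(1)$. ∎
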